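# Deep Metric Learning: A Sublinear Generalization Bound and Its Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Huai *et al.* bounded the generalization error of deep metric learning (DML) with dropout by a quantity linear in $K$, the product of the Frobenius norms of the layers and the square roots of the retention rates. Later width-free bounds for this class are also at least linear in $K$. We show that in their setting, with inputs in $[0,1]^d$ and bounded embeddings, linear growth is not the true order. For $d\ge3$, the error is at most $K^{\alpha}/\sqrt n$, up to a polynomial in $d$, the depth and $\log K$. The exponent is $\alpha=\frac{d(d+3)}{d(d+3)+12}$ for ReLU and $\alpha=\frac{d(d+2)}{d(d+2)+4}$ for arbitrary 1-Lipschitz activations. It does not depend on the depth, and the bound involves neither the hidden widths nor the embedding dimension. We also prove that both exponents are optimal at every depth $L\ge3$ and for all fixed retention rates.

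## 1 Introduction

Deep metric learning trains a neural network so that distances between its outputs reflect the similarity of its inputs. Such networks can be very wide, so it is natural to control their generalization error by the size of the weights rather than by their number.

Huai *et al.* [2019] gave such a bound for Siamese networks with dropout on the connections. Suppose that the inputs lie in $[0,1]^d$, that layer $l$ has Frobenius norm at most $B^l$ and retention rate $\rho^l$, and that the output of the last hidden layer has norm at most $V^L$. For embedding dimension $h_L$, the leading term of their Theorem 1 is
$$
32\,h_LB^LV^L\big(\sqrt{2L\log2}+1\big)\,K\sqrt{d/\lfloor n/2\rfloor},\qquad K=\prod_{l=1}^L\sqrt{\rho^l}\,B^l. \tag{1}
$$
The factor $K$ can grow exponentially with the depth. Later work has improved the explicit depth factor and has brought in additional norms (see Section 6). On the class defined by Frobenius norms, however, these bounds remain at least linear in $K$. This is unavoidable if the outputs or the input dimension may grow with $K$. In (1), both are separate parameters.

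In this paper we determine the correct power of $K$. It is strictly smaller than one, and it is the same for all depths $L\ge3$. The upper bound rests on a new covering number estimate, which exploits the fact that all units of a layer draw their pre-activations from one common ellipsoid of functions. The lower bound uses networks with two hidden layers, and it applies to every learning rule, including the empirical risk minimizer.

## 2 Preliminary

**Model.** Let $\mathcal X\subseteq[0,1]^d$ with $d\ge3$, and let $\boldsymbol z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from $\mathcal X\times\{-1,1\}$. For a 1-Lipschitz activation $\sigma$, put
$$
f^1(x;M)=(W^1\odot M^1)x+b^1,\qquad f^l(x;M)=(W^l\odot M^l)\,\sigma(f^{l-1}(x;M))+b^l .
$$
The mask entries are independent, and those of $M^l$ are $\mathrm{Bern}(\rho^l)$. Widths and biases are arbitrary. Our upper bound and its proof are unchanged if the biases are masked too. We write $\boldsymbol W$ for all the parameters, including the retention rates.

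As in [Huai *et al.*, 2019], the embedding is $f(x)=E_Mf^L(x;M)$, and the empirical risk is
$$
\mathcal R_{\boldsymbol z}(\boldsymbol W)=\frac2{n(n-1)}\sum_{i<j}g\big(1+y_iy_j(\|f(x_i)-f(x_j)\|^2-\gamma)\big),\qquad g(t)=\max\{t,0\}.
$$
Its expectation for fixed $\boldsymbol W$ is $\mathcal R(\boldsymbol W)$. Let $\mathcal W(K,U)$ be the set of depth-$L$ models with
$$
\prod_{l=1}^L\sqrt{\rho^l}\,\|W^l\|_F\le K,\qquad E_M\|f^L(x;M)-f^L(x';M)\|^2\le U^2\quad(x,x'\in\mathcal X).
$$
The hypotheses $\|W^L\|_F\le B^L$ and $\|\sigma(f^{L-1}(x;M))\|\le V^L$ behind (1) allow $U=2B^LV^L$.

**Exponents.** We treat two cases together: $\kappa=2$ for ReLU, and $\kappa=1$ for an arbitrary 1-Lipschitz activation. Set
$$
\nu=\frac{2\kappa(\kappa+1)}{d(d+\kappa+1)},\qquad \alpha=\frac1{1+\nu}. \tag{2}
$$
These are the two exponents in the abstract.

**Normalized networks.** Let $\mathcal F$ consist of the functions $x\mapsto F(x)-F(0)$ on $[0,1]^d$, where $F$ is a scalar depth-$L$ network without dropout and with all $\|W^l\|_F\le1$. For $\kappa=2$ the activation is ReLU. For $\kappa=1$ each unit may have its own 1-Lipschitz activation. The class $\mathcal F$ is closed under multiplication by scalars in $[-1,1]$. By rescaling layers and activations, any scalar network with $\prod_l\|W^l\|_F=k$ lies in $k\mathcal F$, up to an additive constant.

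**Tools.** We write $N(A,\|\cdot\|,\epsilon)$ for covering numbers. Functions on $m$ points are viewed as vectors in $\mathbb R^m$ with the normalized norm $\|v\|^2=\frac1m\sum_iv_i^2$. The Rademacher complexity is $\mathfrak R(A)=\frac1mE\sup_{v\in A}\sum_i\varepsilon_iv_i$. We use the following known facts, in which $C$ is an absolute constant.

- **Rademacher calculus** [Ledoux and Talagrand, 1991]. Taking the closed convex hull does not change $\mathfrak R$. Applying $\ell$-Lipschitz maps to the coordinates multiplies it by at most $\ell$. If $0\in A$ and $A$ lies in the ball of radius $r$, then Dudley's bound gives $\mathfrak R(A)\le Cm^{-1/2}\int_0^r\sqrt{\log N(A,\|\cdot\|,\epsilon)}\,d\epsilon$.
- **Dual Sudakov inequality** [Pajor and Tomczak-Jaegermann, 1986]. Let $B$ be the unit ball of a Euclidean space and $\xi$ a standard Gaussian vector in it. Every norm $\|\cdot\|_*$ satisfies $\log N(B,\|\cdot\|_*,\epsilon)\le C(E\|\xi\|_*/\epsilon)^2$.
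- **Matrix Chernoff bound** [Tropp, 2012]. Let $X_i$ be independent positive semidefinite $m\times m$ matrices of operator norm at most $R$, with $\sum_iEX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-me^{-1/(8R)}$.

## 3 Generalization Analysis

**Theorem 1.** ***(Sublinear Generalization Bound for DML with Dropout)*** *There is an absolute constant $c$ with the following property. Let $\mathcal W\subseteq\mathcal W(K,U)$ be a class on which the loss is at most $V_1$, and let $\alpha$ be given by (2). For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\boldsymbol W\in\mathcal W$ satisfy*
$$
\mathcal R(\boldsymbol W)-\mathcal R_{\boldsymbol z}(\boldsymbol W)\le\big(dL\log(e+K/U)\big)^c\,\frac{U^{2-\alpha}K^{\alpha}}{\sqrt n}+V_1\sqrt{\frac{2\log(1/\delta)}n}. \tag{3}
$$

*Proof.* The main ingredient is the covering bound of Theorem 2, proved in Section 4.

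**Step 1: Independent pairs.** Let $Z=\sup_{\mathcal W}(\mathcal R-\mathcal R_{\boldsymbol z})$ and $n'=\lfloor n/2\rfloor$. Changing one example changes $Z$ by at most $2V_1/n$. By McDiarmid's inequality, $Z\le EZ+V_1\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

The statistic $\mathcal R_{\boldsymbol z}$ is an average, over permutations, of means over $n'$ disjoint pairs [Clémençon *et al.*, 2005]. By Jensen's inequality and symmetrization, $EZ$ is at most twice the expected Rademacher complexity of the losses on $n'$ independent pairs $(x_i,x_i')$. Each loss is a $2U$-Lipschitz function of $\|f(x_i)-f(x_i')\|\in[0,U]$. Hence $EZ\le4U\,E\,\mathfrak R(\mathcal D)$, where $\mathcal D\subset\mathbb R^{n'}$ is the set of vectors of these distances.

**Step 2: Scalar networks without masks.** Put $r=U/K$ and
$$
\mathcal G=\{(F(x_i)-F(x_i'))_i:F\in\mathcal F\},\qquad\mathcal G_r=\{v\in\mathcal G:\|v\|\le r\}.
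$$
Fix a model, and let $\xi\in\mathbb R^{h_L}$ be standard Gaussian and independent of $M$. Define
$$
v_i=\xi^T\big(f^L(x_i;M)-f^L(x_i';M)\big),\qquad k=\|\xi^T(W^L\odot M^L)\|\prod_{l<L}\|W^l\odot M^l\|_F .
$$
Then $v\in k\mathcal G$, $Ek^2\le K^2$ and $E\|v\|^2\le U^2$. So $v\in t\mathcal G_r$ for $t=k+\|v\|/r$, and $Et\le2K$. Since $\|f(x_i)-f(x_i')\|=\sqrt{\pi/2}\,E_\xi|E_Mv_i|$, we obtain
$$
\mathcal D\subseteq\sqrt{2\pi}\,K\;\overline{\mathrm{conv}}\{|u|:u\in\overline{\mathrm{conv}}\,\mathcal G_r\},
$$
with absolute values taken coordinatewise. Therefore
$$
EZ\le4\sqrt{2\pi}\,UK\,E\,\mathfrak R(\mathcal G_r). \tag{4}
$$

**Step 3: The entropy integral.** Apply Theorem 2 to the empirical measure on the $2n'$ points. An $\epsilon$-cover of $\mathcal F$ gives a $2\epsilon$-cover of $\mathcal G$. Since $1/(1-\alpha)\le d^2$, Dudley's bound yields
$$
\mathfrak R(\mathcal G_r)\le\big(dL\log(e+1/r)\big)^{c}\,r^{1-\alpha}/\sqrt{n'}
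$$
for an absolute $c$. Substituting this into (4) and enlarging $c$ gives (3). □

**Observations.**

- With $U=2B^LV^L$, the bound (1) has order $h_LU^2(K/U)/\sqrt n$, apart from factors in $d$ and $L$. Theorem 1 removes $h_L$ and replaces $K/U$ by $(K/U)^\alpha$. For ReLU, $\alpha=3/5$ when $d=3$ and $\alpha=7/10$ when $d=4$.
- The prefactor in (3) is polynomial in $L$, and $\alpha$ does not depend on $L$. If $d$ is fixed and $K/U$ grows exponentially with the depth, the gain over (1) is therefore exponential in the depth.
- The bound is uniform in the retention rates, so these may be learned from the sample.
- The saving $1-\alpha$ has order $d^{-2}$, which Section 5 shows to be exact. We have not optimized $c$, and a linear bound can be better for moderate $K/U$.
- For bias-free ReLU networks, (4) also gives such a linear bound. The bias-free part of $\mathcal F$ has Rademacher complexity at most $(\sqrt{2L\log2}+1)\sqrt{d/n'}$ [Golowich *et al.*, 2018, Theorem 1]. Nonnegative activations allow $U=\sqrt2B^LV^L$. So (4) gives (1) with $16\sqrt\pi<32$ in place of $32h_L$.

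## 4 Covering Numbers of Deep Networks

**Theorem 2.** ***(Entropy Bound)*** *There is an absolute constant $c$ such that, for every probability measure $\mu$ on $[0,1]^d$ and every $\epsilon>0$,*
$$
\log N(\mathcal F,L^2(\mu),\epsilon)\le\big(dL\log(e+1/\epsilon)\big)^c\,\epsilon^{-2\alpha}.
$$

Until the last step of the proof, $\mu$ is the empirical measure on $n$ arbitrary points, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

### 4.1 The Structure of One Layer

Fix a normalized network. Let $H^l(x)$ be the output of its $l$-th hidden layer, with $H^0(x)=x$, and define the ellipsoid of functions
$$
\mathcal E_l=\{x\mapsto w^T(H^l(x)-H^l(0)):\|w\|_2\le1\}.
$$
The centered output of the network lies in $\mathcal E_{L-1}$. Let $\pi_j$ be the squared norms of the nonzero rows of $W^{l+1}$, so that $\sum_j\pi_j\le1$. Then
$$
\mathcal E_{l+1}=\Big\{\sum_jw_j\sqrt{\pi_j}\,a_j:\|w\|_2\le1\Big\},\qquad a_j=\psi_j(u_j),\quad u_j\in\mathcal E_l, \tag{5}
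$$
where $\psi_j$ is 1-Lipschitz and $\psi_j(0)=0$. For ReLU, $\psi_j(t)=(t+b)_+-b_+$ for some $b$.

Since $\sum_j|w_j|\sqrt{\pi_j}\le1$, all these functions are 1-Lipschitz and are bounded by $\sqrt d$ on the cube. For ReLU, each is also a difference $P^+-P^-$ of convex 1-Lipschitz functions on $\mathbb R^d$. Indeed, this property holds for $\mathcal E_0$ and survives absolutely convex combinations. It survives the activation because $(P^+-P^-+b)_+=\max\{P^++b,P^-\}-P^-$.

For a matrix $\Pi$, let $|\Pi|$ be the matrix of the absolute values of its entries.

**Lemma 1.** *Let $D\ge1$ and $\tau=D^{-1/d}$. There is a family of at most $(5D)^D$ orthogonal projections on $L^2(\mu)$, each with rank at most $(d+1)D$ and $\|I+|\Pi|\|_{\rm op}\le d$, with the following property. For every layer (5), some $\Pi$ in the family has residuals $e_j=(I-\Pi)a_j$ satisfying*
$$
\Big\|\sum_j\pi_j|e_j|\Big\|\le Cd^2\tau^\kappa,\qquad\sum_j\pi_j\|e_j\|^2\le Cd^2\tau^{\kappa+1}.
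$$

*Proof.* Let $q=\lfloor D^{1/d}\rfloor\ge1/(2\tau)$. For $\kappa=1$, let $\Pi$ average over the $q^d$ cubes of side $1/q$. Then $|e_j|\le2\sqrt d\,\tau$, which suffices.

For $\kappa=2$, write $a_j=P_j^+-P_j^-$ and set
$$
G(x)=\tfrac12\|x\|_2^2+\sum_j\pi_j\big(P_j^+(x)+P_j^-(x)\big).
$$
On the cube, all subgradients of $G$ lie in $[-2,3]^d$. Take a grid of $q^d$ points $y$ that covers this box with radius $s=5\sqrt d/(2q)$. By strong convexity, each $y$ is a subgradient of $G$ at some $t_y\in\mathbb R^d$. Let $\ell_y(x)=G(t_y)+y^T(x-t_y)$. If $y'\in\partial G(x)$, strong convexity gives $\|x-t_y\|_2\le\|y'-y\|_2$, and hence
$$
0\le G(x)-\ell_y(x)\le(y'-y)^T(x-t_y)\le\|y'-y\|_2^2 .
$$
Thus $\max_y\ell_y\ge G-s^2$ on the cube, and $G(0)-\ell_y(0)\in[0,25d]$.

Round the numbers $G(0)-\ell_y(0)$ down to multiples of $s^2$. Assign each $x$ to the $y$ whose rounded affine function is largest at $x$, breaking ties in a fixed order. At most $(4q^2+1)^D\le(5D)^D$ partitions arise in this way. On the cell of $y$ we have $G-\ell_y\le2s^2$.

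By the sum rule for subdifferentials, on this cell
$$
G(x)-\ell_y(x)=\tfrac12\|x-t_y\|_2^2+\sum_j\pi_j\beta_j(x).
$$
Here $\beta_j\ge0$ is the sum of the gaps between $P_j^\pm$ and suitable supporting affine functions at $t_y$. It follows that $\sum_j\pi_j\beta_j\le2s^2$ and $\beta_j(x)\le4\|x-t_y\|_2\le8s$. Moreover, $a_j$ is pointwise within $\beta_j$ of a function that is affine on each cell.

Let $\Pi$ project onto the functions that are affine on each cell. It is block diagonal, and each block has Frobenius norm at most $\sqrt{d+1}$. So $\|I+|\Pi|\|_{\rm op}\le1+\sqrt{d+1}\le d$. Finally, $|e_j|\le(I+|\Pi|)\beta_j$ and $\|e_j\|\le\|\beta_j\|$. The two quantities in the lemma are therefore at most $2ds^2$ and $16s^3$, and $s\le5\sqrt d\,\tau$. □

The next lemma is a standard form of column selection; compare [Rudelson and Vershynin, 2007].

**Lemma 2.** *Let $\eta>0$, and let finitely many $v_j\in L^2(\mu)$ satisfy $\sum_j\|v_j\|^2=t^2$. One can select at most $C(t/\eta)^2\log(en)$ of them so that every $\sum_jw_jv_j$ with $\|w\|_2\le1$ is within $\eta$ of their span.*

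*Proof.* If $t\le\eta$, select none. Otherwise let $\Gamma=\sum_jv_j\otimes v_j$, and draw $q=\lceil16(t/\eta)^2\log(en)\rceil$ indices independently with probabilities $\|v_j\|^2/t^2$. Let $\widehat\Gamma$ be the average of $t^2v_j\otimes v_j/\|v_j\|^2$ over the draws.

Add $\eta^2I$ to each of these matrices, conjugate by $(\Gamma+\eta^2I)^{-1/2}$, and divide by $q$. The results have norm at most $2t^2/(\eta^2q)$, and their expectations sum to $I$. By the matrix Chernoff bound, some draw has $\widehat\Gamma+\eta^2I\succeq\frac12(\Gamma+\eta^2I)$. Every unit vector $v$ orthogonal to the drawn vectors then satisfies $\sum_j\langle v,v_j\rangle^2\le\eta^2$, which proves the claim. □

We also need covers whose errors are dominated pointwise by one common function.

**Lemma 3.** *Let $V\subseteq L^2(\mu)$ have dimension $q\ge1$, and let $s,t>0$. There are a function $\omega\ge0$ with $\|\omega\|=s$ and a finite set $\mathcal N$ such that each $v\in V$ with $\|v\|\le t$ satisfies $|v-v'|\le\omega$ pointwise for some $v'\in\mathcal N$. Moreover,*
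$$
\log|\mathcal N|\le\min\big\{q\log(1+2t\sqrt q/s),\;Cq(t/s)^2\log(2n)\big\}.
$$

*Proof.* For an orthonormal basis $(\varphi_i)$ of $V$, put $\lambda=(\sum_i\varphi_i^2)^{1/2}$ and $\omega=s\lambda/\sqrt q$. The norm $\|v\|_*=\max_{x:\lambda(x)>0}|v(x)|/\lambda(x)$ on $V$ is at most $\|v\|$. Its mean under the standard Gaussian measure on $V$ is at most $\sqrt{2\log(2n)}$. Cover the ball at radius $s/\sqrt q$ in this norm, using either the volume bound or the dual Sudakov inequality. □

### 4.2 Proof of Theorem 2

Fix $\epsilon=2^{-m}$ with an integer $m\ge0$, and let $\Lambda=dL\log(en/\epsilon)$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. Define
$$
T=\epsilon^{-2\alpha},\qquad p=\frac{2d}{d+\kappa+1},\qquad D(t)=\max\{t^{-p},\,T\epsilon^2t^{-2}\},\qquad D_k=D(2^{-k}).
$$
Since $d\ge3$, we have $1\le p\le2\alpha<2$ and $\nu<1$. Hence $t^2D(t)$ is nondecreasing, $tD(t)$ is nonincreasing, and $2^k\le D_k\le T$ for $0\le k\le m$. We will also use the identities $\kappa(2-p)=d\nu$ and $T^{1+\nu}=\epsilon^{-2}$.

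A *flag* is a sequence of subspaces $V_0\subseteq\dots\subseteq V_m$ with $\dim V_k\le\Lambda^{c_0}D_k$. The absolute constant $c_0\ge1$ is fixed in Step 3. A flag *fits layer $l$* of a network if
$$
\mathrm{dist}(u,V_k)\le2^{-k}+l\epsilon\qquad(u\in\mathcal E_l,\ 0\le k\le m). \tag{6}
$$
Taking every $V_k$ to be the space of linear functions fits layer $0$ of every network.

Suppose a flag fits layer $l\le L-2$. We construct a flag that fits layer $l+1$ and belongs to a list determined by the old flag alone. The logarithm of the size of this list will be $\lesssim T$.

**Step 1: Describing single units.** Let $\mathsf P_k$ be the orthogonal projection onto $V_k$. We may take each $\psi_j$ to be constant on either side of $[-\sqrt d,\sqrt d]$. Put $\bar a_j=\psi_j(\mathsf P_mu_j)$. By (6),
$$
\|a_j-\bar a_j\|\le(l+1)\epsilon. \tag{7}
$$

Fix $0\le i\le m$, let $s=2^{-i}/(4d(m+2))$, and write
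$$
\mathsf P_mu_j=\mathsf P_iu_j+\sum_{k=i+1}^m(\mathsf P_k-\mathsf P_{k-1})u_j .
$$
The first term lies in $V_i$ and has norm at most $\sqrt d$. The term with index $k$ lies in $V_k$ and has norm at most $2L2^{-k}$. Apply Lemma 3 to each term, using its first estimate for the first term and its second estimate for the others. Since $4^{i-k}D_k\le D_i$, each cover has log-size $\lesssim D_i$.

The possible functions $\psi_j$ have a uniform $s$-net of log-size $C\sqrt d/s\lesssim D_i$. Combining these covers gives a set $\mathcal N_i$ and a function $\omega_i$, both determined by the flag, such that
$$
\log|\mathcal N_i|\lesssim D_i,\qquad\|\omega_i\|\le\frac{2^{-i}}{4d},\qquad|\bar a_j-a_{j,i}|\le\omega_i\ \text{ for some }a_{j,i}\in\mathcal N_i. \tag{8}
$$

**Step 2: Describing residuals.** Fix a target level $0\le k\le m$. Apply Lemma 1 with $D=D_k$ to obtain $\Pi$, $\tau$ and the residuals $e_j$. Put $\bar e_j=(I-\Pi)\bar a_j$ and $\Omega_i=(I+|\Pi|)\omega_i$. Then
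$$
\|\Omega_i\|\le2^{-i}/4,\qquad|\bar e_j-(I-\Pi)a_{j,i}|\le\Omega_i .
$$
Let $e_{j,i}$ be obtained from $(I-\Pi)a_{j,i}$ by the pointwise soft threshold $v\mapsto\mathrm{sign}(v)(|v|-\Omega_i)_+$. At each point, $e_{j,i}$ lies between $0$ and $\bar e_j$ and is within $2\Omega_i$ of $\bar e_j$. Thus
$$
|\bar e_j-e_{j,i}|\le\min\{|\bar e_j|,2\Omega_i\}\le\min\{|e_j|,2\Omega_i\}+|e_j-\bar e_j|. \tag{9}
$$
The square of the last minimum is at most each of $4\Omega_i^2$, $2\Omega_i|e_j|$ and $e_j^2$. Because $\Omega_i$ does not depend on $j$,
$$
\sum_j\pi_j\langle\Omega_i,|e_j|\rangle\le\|\Omega_i\|\,\Big\|\sum_j\pi_j|e_j|\Big\| .
$$
Set $e_{j,-1}=0$ and $\Delta_{j,i}=e_{j,i}-e_{j,i-1}$. Lemma 1, (7) and (9) now give, for $0\le i\le k$,
$$
\sum_j\pi_j\|\Delta_{j,i}\|^2\le Cd^2L^2t_i^2,\qquad t_i^2=\min\{4^{-i},\,2^{-i}\tau^\kappa,\,\tau^{\kappa+1}\}+\epsilon^2. \tag{10}
$$

**Step 3: Building the new flag.** For each $i\le k$, apply Lemma 2 to the vectors $\sqrt{\pi_j}\Delta_{j,i}$ with $\eta=2^{-k}/(2m+2)$. This selects $\lesssim4^kt_i^2$ of the $\Delta_{j,i}$. Let $V_k'$ be spanned by the range of $\Pi$ and all the selected vectors. We have
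$$
a_j=(a_j-\bar a_j)+\Pi\bar a_j+\sum_{i=0}^k\Delta_{j,i}+(\bar e_j-e_{j,k}).
$$
Insert this into (5). The four terms contribute at most $(l+1)\epsilon$, $0$, $2^{-k}/2$ and $2^{-k}/2$ to the distance from $V_k'$. So (6) holds for layer $l+1$.

The inequality $D_k\ge2^{kp}$ is equivalent to $4^k\tau^{\kappa+1}\le D_k$. Hence $4^kt_i^2\le2D_k$, and $\dim V_k'\lesssim D_k$. Replacing $V'_k$ by $V_0'+\dots+V_k'$ makes the spaces nested and preserves this bound.

The exponent of $\Lambda$ in this dimension bound comes only from Lemma 1, Lemma 2, (10) and the number of levels. It does not depend on $c_0$ or $l$, so we may fix $c_0$ to be this exponent. The new sequence is then a flag.

**Step 4: Counting the choices.** Given the old flag, the space constructed at level $k$ is determined by $\Pi$ and, for each selected vector, by one element of $\mathcal N_i$ and (if $i\ge1$) one of $\mathcal N_{i-1}$. The logarithm of the number of choices is therefore
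$$
\lesssim D_k+\sum_{i\le k}4^kt_i^2D_i .
$$
By the two monotonicity properties of $D$, the function $\min\{t^2,t\tau^\kappa\}D(t)$ is largest at $t=\tau^\kappa$. Its value there is $\max\{D_k^{-\nu},T\epsilon^2\}$. Since $4^k\epsilon^2\le1$ and $D_i\le T$, we get
$$
4^kt_i^2D_i\le4^kD_k^{-\nu}+2T .
$$
Finally, since $\nu<1$,
$$
4^kD_k^{-\nu}\le4^k(T\epsilon^24^k)^{-\nu}\le\epsilon^{-2}T^{-\nu}=T .
$$
Summing over $i$ and $k$ shows that the list of possible new flags has log-size $\lesssim T$.

**Step 5: Conclusion.** The log-sizes add over the layers. So there is one list of flags, of log-size $\lesssim T$, that contains a flag fitting layer $L-1$ of each network. Every $F\in\mathcal F$ is then within $L\epsilon$ of the ball of radius $\sqrt d$ in one of the spaces $V_m$, whose dimension is $\lesssim T$. Taking $\epsilon$-nets of these balls and rescaling $\epsilon$ gives
$$
\log N(\mathcal F,L^2(\mu),\epsilon)\le\big(dL\log(en/\epsilon)\big)^c\epsilon^{-2\alpha}\qquad(0<\epsilon\le1). \tag{11}
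$$

It remains to remove $n$. Let $\mu$ be arbitrary, and suppose that $J\ge2$ members of $\mathcal F$ are $\epsilon$-separated in $L^2(\mu)$. By Hoeffding's inequality, they are $\epsilon/2$-separated on some sample of size $n=\lceil Cd^2\epsilon^{-4}\log J\rceil$. Apply (11) to this sample at radius $\epsilon/5$ and solve for $\log J$. This gives the theorem for $\epsilon\le1$, with a larger $c$. The case $\epsilon>1$ follows by monotonicity, since one ball suffices once $\epsilon\ge\sqrt d$. □

## 5 Optimality of the Exponent

In this section, constants may depend on $d$, $L$ and $\boldsymbol\rho$.

**Theorem 3.** ***(Matching Lower Bound)*** *Fix $d\ge3$, $L\ge3$, $\boldsymbol\rho\in(0,1]^L$ and $\gamma=1$. There is $c'>0$ such that the following holds for all sufficiently large $K$ and all $n\ge2$.*

*(a) For ReLU ($\kappa=2$), there are a finite set $\mathcal X\subset[0,1]^d$ and a finite class $\mathcal W_0\subset\mathcal W(K,2)$ with retention rates $\boldsymbol\rho$ such that, for every learning rule $\boldsymbol z\mapsto\boldsymbol W_{\boldsymbol z}$, some distribution satisfies*
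$$
E\,\mathcal R(\boldsymbol W_{\boldsymbol z})-\min_{\mathcal W_0}\mathcal R\ge c'\min\{1,K^\alpha/\sqrt n\}.
$$

*(b) The same holds for a 1-Lipschitz activation $\sigma(t)=\lambda\sin(t/\lambda)$ with a suitable $\lambda=\lambda(K,n)$, with $\kappa=1$ and with $K^\alpha/\sqrt{\log K}$ in place of $K^\alpha$.*

*If $\boldsymbol W_{\boldsymbol z}$ minimizes $\mathcal R_{\boldsymbol z}$ over a class containing $\mathcal W_0$, these lower bounds also hold for $E[\mathcal R(\boldsymbol W_{\boldsymbol z})-\mathcal R_{\boldsymbol z}(\boldsymbol W_{\boldsymbol z})]$.*

Let $\sigma_0$ be ReLU for $\kappa=2$ and the sine for $\kappa=1$. We first work without dropout, and we let each unit have its own activation $t\mapsto a\sigma_0(t/a)$, with an *amplitude* $a>0$. The next lemma is a known kind of Sobolev embedding; for ReLU see [Bach, 2017; Mao *et al.*, 2024].

**Lemma 4.** *Let $S\subset[0,1]^d$ be finite and let $R\ge1$. There is a first layer with $\|W^1\|_F\le C$ with the following property. Every $F\in C_c^\infty((-1,2)^d)$ with $|\partial^\beta F|\le R^{|\beta|}$ for $|\beta|\le d$ agrees on $S$ with an affine function of the layer's outputs whose weight vector has norm at most $CR^{(d+\kappa+1)/2}$.*

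*Proof.* Since $d+3\le2d$, Plancherel's theorem gives $\int|\hat F(\xi)|^2(R+|\xi|)^{d+3}d\xi\le CR^{d+3}$.

For $\kappa=1$, use the features $\cos(\xi^Tx)/(R+|\xi|)$ and $\sin(\xi^Tx)/(R+|\xi|)$, with probability density proportional to $R(R+|\xi|)^{-d-1}$. Fourier inversion writes $F$ as their integral against a coefficient function whose squared $L^2$ norm is at most $CR^{d+2}$.

For $\kappa=2$, Fourier inversion in polar coordinates gives
$$
F(x)=C\int_{S^{d-1}}G_\theta(\theta^Tx)\,d\theta,\qquad G_\theta(t)=\int_{\mathbb R}\hat F(r\theta)|r|^{d-1}e^{irt}dr .
$$
Here $\iint|G_\theta''|^2\,dt\,d\theta=C\int|\hat F|^2|\xi|^{d+3}d\xi\le CR^{d+3}$. By Taylor's formula, on the cube $F$ is an affine function plus
$$
C\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}G_\theta''(b)\,(\theta^Tx-b)_+\,db\,d\theta .
$$
Both $F$ and this integral are $O(R^{(d+3)/2})$ on the cube, hence so are the coefficients of the affine part. That part is supplied by the $d$ units $(x_i)_+$.

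In both cases, let $\varphi\in\mathbb R^S$ be the random feature. The set $\{E[\vartheta\varphi]:E\vartheta^2\le1\}$ depends only on $E[\varphi\varphi^T]$. By Carathéodory's theorem, this matrix is a finite convex combination $\sum_j\pi_j\varphi_j\varphi_j^T$. Take the units $\sqrt{\pi_j}\varphi_j$, whose incoming weights have norm at most $\sqrt{\pi_j}$. □

*Proof of Theorem 3.*

**Step 1: A grid with two scales.** For an integer $Q\ge2$, let $R=\lceil Q^{2\kappa/(d+1-\kappa)}\rceil$. Consider the $N=(RQ)^d$ points
$$
x(u,v)=\frac1R\Big(u+\frac14\mathbf 1+\frac v{2Q}\Big),\qquad u\in\{0,\dots,R-1\}^d,\quad v\in\{0,\dots,Q-1\}^d .
$$
The choice of $R$ and (2) give
$$
R^{(d+\kappa+1)/2}\asymp(RQ)^\kappa,\qquad(RQ)^\kappa Q^{d/2}\asymp N^{1/(2\alpha)}. \tag{12}
$$
Fix $\phi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[\frac14,\frac34]^d$. Apply Lemma 4 to a constant multiple of $\sum_us(u)\phi(Rx-u)$. It shows that, over one fixed first layer, every function $s(u)$ with $|s|\le2\pi$ is a second-layer pre-activation with weight norm $O((RQ)^\kappa)$.

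**Step 2: Interpolation with ReLU.** Each coordinate $x_i$ takes $RQ$ values $t$, which are at least $1/(2RQ)$ apart. Add the units $(x_i-t)_+/\sqrt{RQ}$ to the first layer, which keeps $\|W^1\|_F=O(1)$. By piecewise linear interpolation, every $\{0,2\}$-valued function of $v_i$ is then a pre-activation with weight norm $O((RQ)^2)$.

Let $\chi(v)=\prod_i\chi_i(v_i)$, where the $\chi_i$ are independent and uniform on $\{\pm1\}^Q$. Iterating Khintchine's inequality gives $E|\sum_v\chi(v)\zeta_v|\ge\|\zeta\|_2/C$ for all $\zeta$. The left side is the support function of the convex set $\{E[s_\chi\chi]:|s_\chi|\le1\}$, so this set contains the Euclidean ball of radius $1/C$. Consequently every target $F(u,v)\in\{0,\sqrt2\}$ can be written as
$$
F(u,v)=CQ^{d/2}\,E_\chi[s_\chi(u)\chi(v)],\qquad|s_\chi|\le1 .
$$

Define the triangle wave by $\mathrm{tri}(t)=(-1)^k(t-2k)$ for $|t-2k|\le1$, $k\in\mathbb Z$. Then
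$$
s_\chi(u)\chi(v)=\mathrm{tri}\Big(s_\chi(u)+\sum_i\big(1-\chi_i(v_i)\big)\Big).
$$
On $[-1,2d+1]$, the triangle wave is a constant plus a combination of $d+1$ ReLUs with bounded coefficients. Use these units for each of the $2^{dQ}$ choices of $(\chi_i)$, scaled by $2^{-dQ/2}$. This realizes $F$ with $\|W^2\|_F=O((RQ)^2)$ and $\|W^3\|_F=O(Q^{d/2})$. By (12), the product of the norms is $O(N^{1/(2\alpha)})$.

**Step 3: Interpolation with the sine.** Let $J=Q^d$. By Hoeffding's inequality, more than half of all sign functions on $\mathbb Z_Q^d$ have all normalized Fourier coefficients bounded by $A=C\sqrt{(\log J)/J}$. By the Sauer–Shelah lemma, these functions shatter a set of at least $J/2$ values of $v$. Keep only the points with these values.

A complex number of modulus at most $A$ is $A/2$ times a sum of two numbers of modulus one. Applying Fourier inversion in $v$, separately for each $u$, we can therefore write every sign function on the remaining points as
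$$
\frac A2\sum_{\omega\in\{0,\dots,Q-1\}^d}\ \sum_{i=1,2}\sin\big(4\pi R\,\omega^Tx+\theta_{\omega,i}(u)\big),\qquad\theta_{\omega,i}(u)\in[0,2\pi].
$$
Add a second copy of the layer of Lemma 4, with $R=1$, to supply linear functions. Each argument of the sine then has weight norm $O(RQ)$. With amplitudes $J^{-1/2}$, we obtain $\|W^2\|_F=O(RQ)$ and $\|W^3\|_F=O(\sqrt{J\log J})$. An affine change of the output gives the values $\{0,\sqrt2\}$. The product of the norms is $O(N^{1/(2\alpha)}\sqrt{\log N})$.

In both cases, we reach depth $L$ by appending single units with bounded weights that preserve the values $0$ and $\sqrt2$.

**Step 4: Dropout and a common activation.** Let $M$ be a $\mathrm{Bern}(\rho)$ mask of length $d$. Every function $G$ satisfies
$$
G(w)=\sum_{S\subseteq[d]}\rho^{-|S|}(1-1/\rho)^{d-|S|}\,E_MG(w\odot\mathbf 1_S\odot M),
$$
as one checks one coordinate at a time. Use this with $\rho=\rho^1$ to replace each first-layer unit by $2^d$ units whose masked means combine to the original one.

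Next replace every hidden unit of amplitude $a$ by $q=\lceil a^2/\lambda^2\rceil$ copies of amplitude $\lambda$, where $\lambda$ is smaller than all the amplitudes. Multiply its incoming weights and bias by $\lambda/a$, and its outgoing weights by $a/(\lambda q)$. For ReLU we take $a=1$, and the activation does not change. Finally, divide $W^l$ by $\rho^l$ for $l\ge2$. These operations multiply the product of the norms by at most a constant that does not depend on $\lambda$.

After rescaling, each pre-activation beyond the first layer is a fixed affine combination of averages over copies, with independent masks. By the law of large numbers and induction on the layer, the masked output converges in mean square to the target as $\lambda\to0$.

Choose $Q$ as large as the budget $K$ permits. We obtain points $x_0,\dots,x_{N'}$ on which every $\{0,\sqrt2\}$-valued function is approximated arbitrarily well by models in $\mathcal W(K,2)$. Here $N'\ge K^{2\alpha}/C$ in case (a), and $N'\ge K^{2\alpha}/(C\log K)$ in case (b).

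**Step 5: Assouad's argument.** Let $\beta=\frac12\min\{1,\sqrt{N'/n}\}$ and $\theta\in\{\pm1\}^{N'}$. Give $x_0$ mass $\frac12$ and label $+1$. Give each other $x_i$ mass $1/(2N')$ and a label with mean $\beta\theta_i$.

Consider a pair with $E[yy']=\eta$ and squared distance $t$. Its conditional risk is at least $1+\eta(\min\{t,2\}-1)$, with equality for $t\le2$. The embedding with $f(x_0)=0$ and $f(x_i)=\sqrt2\,\mathbf 1[\theta_i=-1]$ minimizes this for all pairs at once. Call its risk $\mathcal R^*$.

For any embedding $f$, put $\hat\theta_i=1$ if $\|f(x_i)-f(x_0)\|\le1$, and $\hat\theta_i=-1$ otherwise. The pairs containing $x_0$ give
$$
\mathcal R-\mathcal R^*\ge\frac\beta{2N'}\sum_i\mathbf 1[\hat\theta_i\ne\theta_i].
$$
Flipping one $\theta_i$ changes the law of the sample by Kullback–Leibler divergence
$$
\frac{n\beta}{2N'}\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}{2N'}\le\frac38 .
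$$
By Pinsker's inequality, the total variation distance is below $\frac12$. So for uniform $\theta$, each $\hat\theta_i$ is wrong with probability at least $\frac14$. Hence some $\theta$ has $E\mathcal R(\boldsymbol W_{\boldsymbol z})-\mathcal R^*\ge\beta/8$.

Let $\mathcal W_0$ contain one model from Step 4 for each $\theta$, with a common $\lambda$ so small that its risk is at most $\mathcal R^*+\beta/16$. This proves (a) and (b). The last assertion follows because an empirical risk minimizer satisfies $E\mathcal R_{\boldsymbol z}(\boldsymbol W_{\boldsymbol z})\le\min_{\mathcal W_0}\mathcal R$. □

For $L\ge4$ and no dropout, the ReLU construction does not need Step 4, and its last hidden layer is a single unit that is bounded on $\mathcal X$. Then $B^LV^L=O(1)$, so the exponent is also optimal when the bound is expressed through $B^LV^L$, as in (1).

## 6 Related Work

The closest work falls into three groups.

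(1) **Generalization of metric learning.** Cao *et al.* [2016] analyze linear metrics through U-statistics. Our model and our starting point are those of Huai *et al.* [2019]. Kozdoba and Mannor [2021] obtain bounds free of the embedding dimension by writing the squared distance as an average over coordinates. The Gaussian projection in our proof of Theorem 1 is a variant of that idea.

(2) **Norm-based bounds for deep networks.** Golowich *et al.* [2018] prove a bound of order $\sqrt{L/n}\prod_lB^l$, and Sellke [2023] refines its depth factor using operator norms. The lower bound of Golowich *et al.* places no restriction on the outputs, so it does not conflict with Theorem 1. Bartlett *et al.* [2017] and Shamir [2026] replace the product of Frobenius norms by a product of operator norms times further factors. Their bounds can be better on subclasses with small operator norms. On the full Frobenius class they are at least linear in $K$. Shamir builds width-free covers by sampling units layer by layer, and Daniely and Granot [2024] describe a unit at several accuracies. Section 4 uses both ideas. It adds the removal of a piecewise affine part from each layer and the description of the whole ellipsoid $\mathcal E_l$ at all scales. The view of layers as nested Hilbert balls appears in [Chen, 2024].

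(3) **Entropy in fixed dimension.** For one hidden ReLU layer, the entropy exponent is $2d/(d+3)$ [Siegel and Xu, 2024]. Sampling only the residual of a coarse approximation goes back to Makovoz [1996]. For deep networks, Barron and Klusowski [2019] obtain the exponent $2$; see also [Nakhleh and Nowak, 2026]. ReLU networks are known to be differences of convex functions [Zhang *et al.*, 2018], so Bronshtein's theorem [1976] gives the exponent $d/2$. Our ReLU exponent $2\alpha$ is smaller than both $2$ and $d/2$ for every $d\ge3$. The partition in Lemma 1 adapts Dudley's approximation of convex bodies [1974]. A recent preprint [arXiv:2612.20642] shows that a second hidden layer improves approximation rates under a norm constraint. Our results give the exact effect of depth on the exponent of $K$ under Frobenius constraints: from the second hidden layer on, it no longer changes.

## 7 Conclusions

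For bounded embeddings of inputs in $[0,1]^d$ with $d\ge3$, the worst-case generalization error of DML with dropout has order $\min\{1,K^\alpha/\sqrt n\}$, up to powers of $\log K$, at every fixed depth $L\ge3$ and for fixed retention rates. We determined $\alpha<1$ for ReLU and for the class of all 1-Lipschitz activations. We have not treated $d\le2$. We also leave open the best prefactor in $d$ and $L$, and the sharp dependence on retention rates that tend to zero.

## References

[arXiv:2612.20642] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. Preprint, 2026.

[Bach, 2017] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

[Barron and Klusowski, 2019] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.

[Bartlett *et al.*, 2017] P. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. In *NeurIPS*, 2017.

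[Bronshtein, 1976] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

[Cao *et al.*, 2016] Q. Cao, Z.-C. Guo, and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 2016.

[Chen, 2024] Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. *JMLR*, 2024.

[Clémençon *et al.*, 2005] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and scoring using empirical risk minimization. In *COLT*, 2005.

[Daniely and Granot, 2024] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. In *ALT*, 2024.

[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

[Golowich *et al.*, 2018] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. In *COLT*, 2018.

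[Huai *et al.*, 2019] M. Huai, H. Xue, C. Miao, L. Yao, L. Su, C. Chen, and A. Zhang. Deep metric learning: the generalization analysis and an adaptive algorithm. In *IJCAI*, 2019.

[Kozdoba and Mannor, 2021] M. Kozdoba and S. Mannor. Dimension free generalization bounds for non linear metric learning. arXiv:2102.03802.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Makovoz, 1996] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 1996.

[Mao *et al.*, 2024] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

[Nakhleh and Nowak, 2026] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

[Pajor and Tomczak-Jaegermann, 1986] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.

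[Rudelson and Vershynin, 2007] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 2007.

[Sellke, 2023] M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992.

[Shamir, 2026] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

[Siegel and Xu, 2024] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 2024.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[Zhang *et al.*, 2018] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In *ICML*, 2018.
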